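# Global contamination bounds for convex stochastic programs with risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal value of a convex stochastic program with $J$ expectation type constraints when its probability distribution is contaminated. The local tangent bound stated by Dupačová and Kopa (2012) can fail under the hypotheses given there. Assuming compactness and the Slater condition, but no smoothness or uniqueness, we replace it by global lower and upper bounds that are best possible for the data they use. We also prove that the tangent bound holds, up to any slope tolerance $\eta>0$, on each piece of a finite partition of the whole contamination range. For one constraint, $O(\eta^{-1}\ln^3(2/\eta))$ pieces suffice, and $O(\varepsilon^{-1/2}\ln^{3/2}(2/\varepsilon))$ solves of the program enclose the optimal value within $\varepsilon$. Both exponents are optimal, and neither can be achieved for two constraints. For $J\ge2$ the counts are $O(\eta^{-k})$ and $O(\varepsilon^{-k/(k+1)})$ with $k=O(\sqrt J\ln J)$, and $k$ must grow at least like $J^{1/3}/\ln J$.

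**Keywords** Contamination technique · Expectation type constraints · Global bounds · Optimal value function · Rate of convergence

## 1 Introduction

Our subject is stress testing of the stochastic program

$$\min_{x\in\mathcal X}F_0(x,P)\quad\text{subject to}\quad F_j(x,P)\le0,\quad j=1,\dots,J,\tag{1}$$

in which the nominal distribution $P$ is replaced by $P_t=(1-t)P+tQ$, $t\in[0,1]$, for a stress distribution $Q$. We assume that

- $\mathcal X\subset\mathbb R^N$ is nonempty, convex and compact,
- $F_j(x,P)=E_Pf_j(x,\omega)$ and $F_j(x,Q)=E_Qf_j(x,\omega)$ are continuous and convex in $x$,
- for each $t$, some $x\in\mathcal X$ satisfies all constraints for $P_t$ strictly.

The optimal value for $P_t$ is denoted by $\varphi(t)$. A CVaR constraint on a bounded, continuous, convex loss becomes one constraint of this type after an auxiliary variable is added; see Rockafellar and Uryasev (2002).

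For $J=0$ the function $\varphi$ is concave. Its chords and tangents are the classical contamination bounds of Dupačová (1996), and $O(\varepsilon^{-1/2})$ of them enclose $\varphi$ within $\varepsilon$; cf. Rote (1992).

Constraints that depend on the distribution were treated by Dupačová and Kopa (2012). Their Theorem 1 gives $\varphi(t)\ge\min\{\varphi(0),\varphi(1)\}$ for one constraint and an objective independent of $P$. Their Theorem 2 concerns twice differentiable programs satisfying linear independence, strict complementarity and the second order sufficient condition. It asserts that $\varphi$ is concave near $0$, so that

$$\varphi(t)\le\varphi(0)+t\varphi'(0^+),\qquad 0\le t\le t_0,\tag{2}$$

for some $t_0>0$. Example 1 shows that this assertion needs correction.

Probabilistic and stochastic dominance constraints were studied further by Branda and Dupačová (2012) and Dupačová and Kopa (2014). The closest recent work concerns linear programs with a parameter in the constraint matrix, where the failure of concavity is well known. Derval et al. (2024) construct robust and Lagrangian bounds and test an adaptive refinement of them computationally. Boveroux et al. (2026) study the complexity of finding the extreme values. We know of no published convergence rate in terms of $J$. Lipschitz continuity alone gives $O(1/\varepsilon)$ solves and no tangent bound.

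In Sect. 2 we construct best possible global bounds (Theorem 1). The main result, Theorem 2, gives their rate of convergence, together with a global, two-sided form of (2) with a slope tolerance. After a scaling of the program, its constants depend only on $J$, and not on $N$, $P$ or $Q$. One constraint costs only logarithmic factors compared with the concave case. For many constraints the exponent grows sublinearly in $J$.

Section 3 gives lower estimates (Theorem 3). In particular, the exponents of the concave case survive if and only if $J\le1$.

**Example 1** (Failure of the tangent bound) Let $\mathcal X=[0,1]$, $F_0=x$ and $F_1=1-xE\omega$, with $\omega=2$ under $P$ and $\omega=1$ under $Q$. For $P$, the solution $x=1/2$ is interior to $\mathcal X$, the constraint has gradient $-2$, and the multiplier is $1/2$. The critical cone is $\{0\}$, so all three regularity conditions hold. However, $\varphi(t)=1/(2-t)$ and

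$$\varphi(t)-\varphi(0)-t\varphi'(0^+)=\frac{t^2}{4(2-t)}>0\qquad\text{for all }t\in(0,1].$$

With $F_0=x^2$ the Hessian of the Lagrange function is positive definite, and $\varphi(t)=(2-t)^{-2}$ is again strictly convex.

The argument for (2) reduces the problem to one with a fixed feasible set. The required change of variables depends on $t$, and it destroys the linearity of the objective in $t$.

## 2 Contamination bounds

Write $F=(F_0,\dots,F_J)$, $d(x)=F(x,Q)-F(x,P)$ and $e_0=(1,0,\dots,0)$. For multipliers $u\ge0$ put $w=(1,u)$. The Lagrange function is

$$L(x,w,t)=w\cdot F(x,P)+t\,w\cdot d(x).$$

Let $\mathcal W=\{1\}\times[0,1]^J$, $\mathcal D=[-1,1]^{J+1}$ and $\Lambda=J+1$. The letters $C,c$ denote positive absolute constants, and $C_J,c_J$ positive constants depending only on $J$. Their values may change between occurrences.

**Definition 1** A program is *normalized* if $d(x)\in\mathcal D$ on $\mathcal X$ and, for every $t\in[0,1]$, a saddle point $(x_t,w_t)$ of $L(\cdot,\cdot,t)$ with $w_t\in\mathcal W$ is given. Put $d_t=d(x_t)$. A *solve* at $t$ returns the *data* $(\varphi(t),w_t,d_t)$.

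Under the assumptions of Sect. 1, normalization is only a choice of units. By compactness of $[0,1]$ the Slater condition holds with a uniform margin, so saddle points exist and all multipliers are bounded by some $R>0$. Multiply the constraints by $R$. Then divide all functions by a common constant $K$ large enough that $d(x)\in\mathcal D$. This divides $\varphi$ by $K$.

Any choice of saddle points is allowed. If the Slater condition is known only for $P$, the results apply with $Q$ replaced by $P_{t_0}$ for a small $t_0>0$.

We shall use the program only through the following inequality. Its necessity is the standard step in envelope theorems for saddle points; see Gol'shtein (1972) and Milgrom and Segal (2002).

**Lemma 1** *A function $\varphi$ and vectors $w_t\in\mathcal W$, $d_t\in\mathcal D$ are the data of a normalized program if and only if*

$$\varphi(t)-\varphi(s)\le(t-s)\,w_t\cdot d_s\qquad\text{for all }s,t\in[0,1].\tag{3}$$

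*The program can then be chosen to satisfy the assumptions of Sect. 1.*

*Proof* For a normalized program,

$$\varphi(t)\le L(x_s,w_t,t)=L(x_s,w_t,s)+(t-s)w_t\cdot d_s\le\varphi(s)+(t-s)w_t\cdot d_s.\tag{4}$$

Conversely, (3) implies that $\varphi$ is Lipschitz. Put $a_s=\varphi(s)e_0-sd_s$. The closed convex hull $\mathcal C$ of the points $(a_s,d_s)$ is compact. For $x=(a,d,\sigma)\in\mathcal C\times[0,2]^J$ define

$$f(x,\omega)=a+\omega d+\Big(\sum_j\sigma_j,-\sigma_1,\dots,-\sigma_J\Big),$$

with $\omega=0$ under $P$ and $\omega=1$ under $Q$.

The last $J$ coordinates of $a+td$ lie in $[-1,1]$, so $\sigma=(2,\dots,2)$ gives the Slater condition. The point $x_t=(a_t,d_t,0)$ satisfies $F(x_t,P_t)=\varphi(t)e_0$. By (3), $w_t\cdot(a+td)\ge\varphi(t)$ on $\mathcal C$. Since $w_t\in\mathcal W$, the terms containing $\sigma$ contribute a nonnegative amount to $L(x,w_t,t)$. Hence $(x_t,w_t)$ is a saddle point with value $\varphi(t)$. □

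Denote the slopes by $\Delta(s,t)=(\varphi(t)-\varphi(s))/(t-s)$. Then (3) is equivalent to

$$w_s\cdot d_t\le\Delta(s,t)\le w_t\cdot d_s\qquad\text{for }s<t.\tag{5}$$

In particular $|\Delta|\le\Lambda$. We shall often use that, for $r<s<t$,

$$\Delta(r,t)=\lambda\Delta(r,s)+(1-\lambda)\Delta(s,t),\qquad\lambda=\frac{s-r}{t-r}.\tag{6}$$

### 2.1 Lower and upper bound

Suppose that the program has been solved at the points of a finite nonempty set $T\subset[0,1]$. Define

$$\underline\varphi(t)=\min_{d\in\mathcal D}\max_{s\in T}\,[\varphi(s)+(t-s)w_s\cdot d],\qquad
\overline\varphi(t)=\max_{w\in\mathcal W}\min_{s\in T}\,[\varphi(s)+(t-s)w\cdot d_s].\tag{7}$$

Each value is given by a linear program with at most $J+2$ variables.

**Theorem 1** *For a normalized program, $\underline\varphi\le\varphi\le\overline\varphi$ on $[0,1]$, with equality on $T$. Each bound is itself the optimal value function of a normalized convex program with $J$ constraints and the same data on $T$. Hence no better bounds follow from these data.*

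*Proof* By (3),

$$\varphi(s)+(t-s)w_s\cdot d_t\le\varphi(t)\le\varphi(s)+(t-s)w_t\cdot d_s.$$

Taking $d=d_t$ and $w=w_t$ in (7) proves the bounds.

The number $\overline\varphi(t)$ is the value of the bilinear game with payoff

$$\sum_{s\in T}\lambda_s[\varphi(s)+(t-s)w\cdot d_s],$$

minimized over probability vectors $\lambda$ and maximized over $w\in\mathcal W$. For $t\in T$, inequality (3) shows that the unit mass at $t$ and the vector $w_t$ form a saddle point with value $\varphi(t)$. Choose this saddle point for $t\in T$, and any saddle point for the other $t$.

The payoff is affine in $t$ with slope $w\cdot\sum_s\lambda_sd_s$. The computation (4) therefore shows that $\overline\varphi$ satisfies (3) with the chosen vectors $w$ and $\sum_s\lambda_sd_s$. Lemma 1 now applies.

For $\underline\varphi$ use the payoff $\sum_s\lambda_s[\varphi(s)+(t-s)w_s\cdot d]$, minimized over $d\in\mathcal D$ and maximized over $\lambda$. For $t\in T$, the vector $d_t$ and the unit mass at $t$ form a saddle point. The same argument applies with the vectors $\sum_s\lambda_sw_s$ and $d$. □

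#### 2.1.1 Comment

For $J=0$ and $\{0,1\}\subset T$, the bounds (7) are the classical chords and tangents. In general they remain valid when $\mathcal W$ and $\mathcal D$ are replaced by smaller sets containing all $w_t$ and $d_t$.

For instance, let $J=1$ and let the objective be independent of $P$, so that $d_t=(0,v_t)$. Then $\varphi(t)\ge\varphi(0)+tu_0v_t$ and $\varphi(t)\ge\varphi(1)-(1-t)u_1v_t$, where $u_0,u_1$ are the multipliers for $P$ and $Q$. Eliminating $v_t$ gives

$$\varphi(t)\ge\frac{(1-t)u_1\varphi(0)+tu_0\varphi(1)}{(1-t)u_1+tu_0}\tag{8}$$

whenever the denominator is positive. For our class of programs, this replaces the minimum in Theorem 1 of Dupačová and Kopa (2012) by a weighted mean.

### 2.2 Directional derivative

We measure the quality of contamination bounds in two ways.

**Definition 2** The number $\mathcal N_J(\eta)$ is the least $n$ such that, for every normalized program with $J$ constraints, $[0,1]$ can be divided into at most $n$ closed intervals with

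$$|\varphi(t)-\varphi(s)-(t-s)\varphi'(s^+)|\le\eta\,(t-s)\tag{9}$$

for all $s<t$ in the same interval.

The number $\mathcal S_J(\varepsilon)$ is the least number of solves with which a deterministic adaptive method produces, for every such program, valid lower and upper bounds differing by at most $\varepsilon$ on $[0,1]$. The method has access to the program only through solves.

Our upper estimates of $\mathcal S_J$ are attained by *bisection*. Start with $T=\{0,1\}$. In each round, solve at the midpoint of every interval between consecutive points of $T$ on which $\overline\varphi-\underline\varphi$ exceeds $\varepsilon$ somewhere. This test uses only the collected data, and its cost is not counted.

Call $r<s<t$ an *$\eta$-bend* if $|\Delta(s,t)-\Delta(r,s)|>\eta$. Bends are *disjoint* if the open intervals $(r,t)$ are disjoint. Let $\mathcal B_J(\eta)$ be the supremum, over normalized programs with $J$ constraints, of the number of disjoint $\eta$-bends. It is nonincreasing in $\eta$ and vanishes for $\eta\ge2\Lambda$.

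**Lemma 2** *Suppose that $\mathcal B_J(\eta)<\infty$ for all $\eta>0$. Then $\varphi'(s^+)$ exists for all $s<1$, and $\mathcal N_J(\eta)\le2\mathcal B_J(\eta)+1$. Bisection stops after at most*

$$2+\sum_{l\ge0}\min\{2^l,\ 2\mathcal B_J(2^{l+1}\varepsilon)\}\tag{10}$$

*solves.*

*Proof* Call an interval flat if it contains no $\eta$-bend. For each $s<1$, some $[s,t]$ with $t>s$ is flat. Otherwise, by continuity, every interval $(s,s+h)$ would contain a bend, and there would be infinitely many disjoint ones.

On a flat interval, (6) gives $|\Delta(s,s')-\Delta(s,t)|\le\eta$ for $s<s'<t$. As $\eta$ is arbitrary, $\varphi'(s^+)$ exists. Letting $s'\downarrow s$ gives (9).

Put $t_0=0$ and, while $t_i<1$, let $t_{i+1}$ be the largest $t$ for which $[t_i,t]$ is flat. The maximum exists by continuity. No interval $[t_i,t_{i+2}]$ is flat, so there are at most $2\mathcal B_J(\eta)+1$ steps.

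Adding points to $T$ only tightens (7). Thus round $l=0,1,\dots$ of bisection splits only intervals $[r,t]$ of length $2^{-l}$. The two bounds agree at $r$ and $t$. If the interval is split, one of them differs from their common chord by more than $\varepsilon/2$ at some $s$. In terms of the slopes of that bound, this difference is

$$|\Delta(s,t)-\Delta(r,s)|\,\frac{(s-r)(t-s)}{t-r}\le2^{-l-2}|\Delta(s,t)-\Delta(r,s)|.$$

Hence $\underline\varphi$ or $\overline\varphi$ has a $2^{l+1}\varepsilon$-bend in $[r,t]$. By Theorem 1, both are optimal value functions of normalized programs. This gives (10). □

For points $t_0<\dots<t_{n+1}$ in $[0,1]$, write

$$b_i=\Delta(t_i,t_{i+1})-\Delta(t_{i-1},t_i),\qquad i=1,\dots,n.$$

We have $|b_i|\le2\Lambda$ and $|\sum_ib_i|\le2\Lambda$. The points of $B\ge1$ disjoint $\eta$-bends form such a sequence with

$$n\le3B,\qquad\sum_i|b_i|>B\eta.\tag{11}$$

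### 2.3 One risk constraint

For a concave function with bounded slopes, $\sum|b_i|$ is bounded. With one constraint it can grow only slowly.

**Lemma 3** *For a normalized program with $J=1$ we have $\sum_{i=1}^n|b_i|\le C\ln^3(n+1)$. Consequently $\mathcal B_1(\eta)\le C\eta^{-1}\ln^3(2/\eta)$ for $0<\eta\le1$.*

*Proof* Write $w_t=(1,u_t)$, $d_t=(z_t,v_t)$ and $m_t=w_t\cdot d_t\in[-2,2]$. Then (5) reads

$$m_t-(u_t-u_s)v_t\le\Delta(s,t)\le m_s+(u_t-u_s)v_s,\qquad s<t.\tag{12}$$

It suffices to estimate $\sum b_i^+$. By (5), $b_i\le(u_{t_{i+1}}-u_{t_{i-1}})v_{t_i}\le|v_{t_i}|$. Hence the points with $|v_{t_i}|\le1/n$ contribute at most $1$.

Put $\ell=\lceil\log_2(n+1)\rceil$ and $\theta=1/(40\ell)$. Divide the remaining points among $t_1,\dots,t_n$ into $O(\ell^2)$ classes, so that within a class $v_t/a\in[1,1+\theta]$ for one number $a=\pm(1+\theta)^{-k}$, $k\ge1$. We show that each class contributes $O(\ell)$. Fix a class, which we may assume has at least three points. On it put

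$$y_t=au_t,\qquad G_t=2y_t-m_t\in[-4,4].$$

*Step 1: the variations of $m$ and $y$ along the class are $O(\ell)$.* For $s<t$ in the class, let $\delta$ denote the increment from $s$ to $t$, and put $E(s,t)=2\Delta(s,t)-m_s-m_t$. By (12),

$$|E(s,t)|\le\delta G+2\theta|\delta y|\le\delta G+\theta|\delta G|+\theta|\delta m|.$$

The right-hand side is nonnegative, so $(\delta G)^-\le2\theta|\delta m|$. Therefore

$$|\delta G|\le\delta G+4\theta|\delta m|,\qquad|E(s,t)|\le2\,\delta G+5\theta|\delta m|.\tag{13}$$

Let $V$ be the sum of $|\delta m|$ over consecutive points of the class. For any subsequence of the class, (13) bounds the sum of $|E|$ over its consecutive points by $16+5\theta V$.

For $r<s<t$, identity (6) can be rewritten as

$$m_s=(1-\lambda)m_r+\lambda m_t+E(r,t)-\lambda E(r,s)-(1-\lambda)E(s,t).$$

Thus inserting $s$ between $r$ and $t$ increases the variation of $m$ by at most $2(|E(r,t)|+|E(r,s)|+|E(s,t)|)$.

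The class is obtained from its two extreme points in at most $\ell$ rounds, each of which inserts at most one point between any two neighbours. Hence

$$V\le4+\ell(64+20\theta V)=4+64\ell+V/2,$$

and $V\le136\ell$. By (13), the variation of $y=(G+m)/2$ is at most $4+V$.

*Step 2: passage to points outside the class.* Let $r<t$ be consecutive points of the class. Put $\rho(r,t)=2|\delta m|+8|\delta y|$, with increments now taken from $r$ to $t$. We claim that

$$\Delta(r,s)\le m_r+\rho(r,t)\quad(r<s\le t),\qquad\Delta(s,t)\ge m_t-\rho(r,t)\quad(r\le s<t).\tag{14}$$

By (12),

$$m_t-2|\delta y|\le\Delta(r,t)\le m_r+2|\delta y|,\tag{15}$$

which covers $s=t$ and $s=r$. Let $r<s<t$.

Suppose that $Z=\Delta(r,s)-m_r>0$. Then $(u_s-u_r)v_r\ge Z$, so $(u_s-u_r)v_t\ge Z/2$. Now (12) gives

$$\Delta(s,t)\ge m_r+Z/2-|\delta m|-2|\delta y|.$$

The same lower bound holds for $\Delta(r,s)$, and hence for $\Delta(r,t)$ by (6). Comparison with (15) yields $Z\le\rho(r,t)$.

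Similarly, suppose that $Z=m_t-\Delta(s,t)>0$. Then $(u_t-u_s)v_r\ge Z/2$. Both $\Delta(r,s)$ and $\Delta(s,t)$ are therefore at most $m_t-Z/2+|\delta m|+2|\delta y|$. Again (6) and (15) give $Z\le\rho(r,t)$. This proves (14).

If $t_i$ has neighbours $r<t_i<t$ in its class, (14) gives $b_i\le\rho(r,t_i)+\rho(t_i,t)$. The two extreme points of the class contribute at most $8$. By Step 1 the class contributes $O(\ell)$, which proves the first assertion.

By (11), $B$ disjoint $\eta$-bends satisfy $B\eta\le C\ln^3(3B+1)$. This gives first $B\le C\eta^{-2}$ and then the second assertion. □

### 2.4 Several risk constraints

A covering argument gives an exponent which is useful for small $J$.

**Lemma 4** *For $J\ge1$ and $0<\eta\le1$ we have $\mathcal B_J(\eta)\le C_J\eta^{-(J+1)}$.*

*Proof* Divide $[0,1]^J$ into $q^J$ cubes of side $1/q$. Classify the points $t_i$ with $b_i<0$ by the cube containing their multiplier. If $r<t$ are in one class and $r<s<t$, then

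$$\Delta(r,s)\ge w_r\cdot d_s\ge w_t\cdot d_s-J/q\ge\Delta(s,t)-J/q.$$

By (6), $\Delta(r,s)\ge\Delta(r,t)-J/q$ and $\Delta(s,t)\le\Delta(r,t)+J/q$. Consequently, if $t_i$ has neighbours $r<t_i<t$ in its class,

$$-b_i\le\Delta(r,t_i)-\Delta(t_i,t)+2J/q.$$

These differences telescope within a class. Adding the two extreme points of each class, we get $\sum b_i^-\le6\Lambda q^J+2Jn/q$. By (11), $B\eta\le14\Lambda q^J+12JB/q$. It remains to take $q=\lceil24J/\eta\rceil$. □

To obtain a sublinear exponent we use another consequence of (5). The skew-symmetric kernel $w_t\cdot d_s-w_s\cdot d_t$ has rank at most $2\Lambda$ and is nonnegative for $s<t$. We show that such a kernel is small on a large subset.

Say that a matrix $M$ has a *$(D,R)$-representation* if $M_{ij}=p_i\cdot Ap_j$, where $p_i\in\mathbb R^D$, $\|p_i\|^2\le R$, and $A$ has operator norm at most $1$. This implies $|M_{ij}|\le R$.

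The next proof uses Hilbert's inequality (see Montgomery and Vaughan 1974),

$$\Big|\sum_{k\ne l}\frac{x_k\cdot y_l}{l-k}\Big|\le\pi\Big(\sum_k\|x_k\|^2\Big)^{1/2}\Big(\sum_l\|y_l\|^2\Big)^{1/2},\tag{16}$$

which is a classical tool for triangular sign patterns. The idea of giving up entropy in order to control a covariance matrix is in the spirit of Eldan (2020).

**Lemma 5** *Let $M$ be a skew-symmetric $n\times n$ matrix with $M_{ij}\ge0$ for $i<j$. If $M$ has a $(D,R)$-representation with $D\ge2$, then some principal submatrix of order at least $n\exp(-C\sqrt D\ln D)$ has a $(D,R/2)$-representation.*

*Proof* We may take $R=1$. Add one coordinate, extending $A$ by zeros, so that all $p_i$ become unit vectors in $\mathbb R^{D+1}$. For probability vectors $\mu,\nu$ put

$$\Sigma_\mu=\sum_i\mu_ip_ip_i^\top,\qquad K_{\mu\nu}=(\sqrt{\mu_i}\,M_{ij}\sqrt{\nu_j})_{i,j}.$$

Then $\operatorname{tr}\Sigma_\mu=1$. By polar decomposition, $K_{\mu\nu}$ and $\Sigma_\mu^{1/2}A\Sigma_\nu^{1/2}$ have the same nonzero singular values.

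We write $\|\cdot\|_*$ for the sum of the singular values, $\|\cdot\|_F$ for the Frobenius norm, $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy. Put

$$S(\mu)=-\operatorname{tr}\Sigma_\mu\ln\Sigma_\mu\in[0,\ln(D+1)],\qquad a=1250\sqrt D,\qquad\kappa=\frac1{1250(a+1)}.$$

*Step 1: a distribution with stable second moments.* Let $\mu$ maximize $\kappa H-S$. Comparison with the uniform distribution gives

$$H(\mu)\ge\ln n-\kappa^{-1}\ln(D+1).\tag{17}$$

Let $\nu$ be supported in the support of $\mu$. Working on the range of $\Sigma_\mu$, we can write $(\kappa H-S)(\nu)-(\kappa H-S)(\mu)$ as

$$-\kappa\mathrm{KL}(\nu\|\mu)+\operatorname{tr}\Sigma_\nu(\ln\Sigma_\nu-\ln\Sigma_\mu)+\sum_i(\nu_i-\mu_i)\big(p_i\cdot(\ln\Sigma_\mu)p_i-\kappa\ln\mu_i\big).$$

The last sum, taken over the support of $\mu$, is the derivative at $\mu$ in the direction $\nu-\mu$. It vanishes, because both this direction and its opposite are feasible. Hence the trace term is at most $\kappa\mathrm{KL}(\nu\|\mu)$.

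Let $(\alpha_k,\xi_k)$ and $(\beta_l,\zeta_l)$ be the eigenvalues and orthonormal eigenvectors of $\Sigma_\nu$ and $\Sigma_\mu$. As in Nussbaum and Szkoła (2009), the trace term is the relative entropy between the distributions $\alpha_k(\xi_k\cdot\zeta_l)^2$ and $\beta_l(\xi_k\cdot\zeta_l)^2$ on pairs $(k,l)$. It therefore dominates their squared Hellinger distance $\sum_{k,l}(\sqrt{\alpha_k}-\sqrt{\beta_l})^2(\xi_k\cdot\zeta_l)^2$. Thus

$$\|\Sigma_\nu^{1/2}-\Sigma_\mu^{1/2}\|_F^2\le\kappa\,\mathrm{KL}(\nu\|\mu).\tag{18}$$

*Step 2: a block with small mean.* Put $m=\lceil e^{a+1}\rceil$. Cut $\mu$ at its quantiles, splitting atoms if necessary, to write $\mu=(\mu^1+\dots+\mu^m)/m$ with probability vectors $\mu^k$. For $k<l$, indices $i$ and $j$ in the supports of $\mu^k$ and $\mu^l$ satisfy $i\le j$, so $0\le M_{ij}\le1$.

Apply (16) to $x_k=\sum_i\mu_i^kp_i$ and $y_l=Ax_l$. By skew-symmetry,

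$$\sum_{k<l}\frac{\mu^k\cdot M\mu^l}{l-k}\le\frac{\pi m}2,\qquad\text{whereas}\qquad\sum_{k<l}\frac1{l-k}\ge m(\ln m-1)\ge ma.$$

We can therefore fix $k<l$ with $\mu^k\cdot M\mu^l\le2/a$.

*Step 3: small singular values.* Let $\nu,\tilde\nu$ minimize

$$\nu\cdot M\tilde\nu+\lambda\,\mathrm{KL}(\nu\|\mu^k)+\lambda\,\mathrm{KL}(\tilde\nu\|\mu^l),\qquad\lambda=2/a^2,\tag{19}$$

among distributions on the supports of $\mu^k$ and $\mu^l$. The three terms are nonnegative and their sum is at most $2/a$. Hence both relative entropies are at most $a$. Since $\mu^k,\mu^l\le m\mu$ and $\ln m\le a+2$,

$$\mathrm{KL}(\nu\|\mu)\le2a+2,\qquad\mathrm{KL}(\tilde\nu\|\mu)\le2a+2.\tag{20}$$

Put $K=K_{\nu\tilde\nu}$. Take unit vectors $x\perp\sqrt\nu$ and $y\perp\sqrt{\tilde\nu}$, supported in the supports of $\nu$ and $\tilde\nu$. Perturb the two distributions to $\nu_i+h\sqrt{\nu_i}\,x_i$ and $\tilde\nu_j-h\sqrt{\tilde\nu_j}\,y_j$. The second derivative of (19) at $h=0$ is $2\lambda-2x\cdot Ky$, and it is nonnegative.

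So the compression of $K$ to the orthogonal complements of $\sqrt\nu$ and $\sqrt{\tilde\nu}$ has operator norm at most $\lambda$. Its rank is at most $D$. Moreover,

$$\|K\sqrt{\tilde\nu}\|^2=\sum_i\nu_i(M\tilde\nu)_i^2\le\nu\cdot M\tilde\nu\le2/a,$$

and likewise $\|K^\top\sqrt\nu\|^2\le2/a$. Thus $K$ differs from its compression by two matrices of rank at most one and norm at most $\sqrt{2/a}$. This gives $\|K\|_*\le D\lambda+2\sqrt{2/a}$.

Now replace $\Sigma_\nu^{1/2}$ and $\Sigma_{\tilde\nu}^{1/2}$ by $\Sigma_\mu^{1/2}$, one at a time. All three have Frobenius norm $1$. By $\|XAY\|_*\le\|X\|_F\|Y\|_F$, (18) and (20),

$$\|K_{\mu\mu}\|_*\le D\lambda+2\sqrt{2/a}+2\sqrt{\kappa(2a+2)}\le\frac2{1250^2}+\frac2{25}+\frac2{25}<\frac14.$$

*Step 4: the submatrix.* Since $K_{\mu\mu}$ is skew-symmetric, it equals $|K_{\mu\mu}|^{1/2}\tilde A\,|K_{\mu\mu}|^{1/2}$ for a contraction $\tilde A$ on its range. This range has dimension at most $D$. For $\mu_i>0$, let $\tilde p_i$ be the $i$-th column of $|K_{\mu\mu}|^{1/2}$ divided by $\sqrt{\mu_i}$. Then

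$$M_{ij}=\tilde p_i\cdot\tilde A\tilde p_j,\qquad\sum_i\mu_i\|\tilde p_i\|^2=\|K_{\mu\mu}\|_*<\frac14.$$

The set $I=\{i:\mu_i>0,\ \|\tilde p_i\|^2\le1/2\}$ therefore has $\mu(I)\ge1/2$. Finally,

$$H(\mu)\le\ln2+\mu(I)\ln|I|+(1-\mu(I))\ln n.$$

Together with (17), this yields $\ln(n/|I|)\le2\ln2+2\kappa^{-1}\ln(D+1)\le C\sqrt D\ln D$. □

**Lemma 6** *For $J\ge2$ and $0<\eta\le1$ we have $\mathcal B_J(\eta)\le(2J/\eta)^{C\sqrt J\ln J}$.*

*Proof* Consider $B$ disjoint $\eta$-bends $(r_i,s_i,t_i)$, numbered from left to right, and put $I_i=[r_i,t_i]$. Keep at least half of them, so that $\Delta(s_i,t_i)-\Delta(r_i,s_i)$ has a constant sign. According as this sign is positive or negative, define

$$Z_{ij}=(w_{t_i}-w_{r_i})\cdot d_{s_j}\qquad\text{or}\qquad Z_{ij}=w_{s_j}\cdot(d_{r_i}-d_{t_i}).$$

The matrix $Z$ has rank at most $\Lambda$ and $|Z_{ij}|\le2\Lambda$. By (5), $Z_{ii}>\eta$.

Put $\delta=\eta^2/(8\Lambda^4)$. Repeatedly select a shortest remaining interval $I$, and discard the other remaining intervals at distance less than $|I|/\delta$ from it. At most $2\lceil1/\delta\rceil$ are discarded each time. We thus select at least $B\delta/10$ bends, and they satisfy

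$$\operatorname{dist}(I_i,I_j)\ge\min\{|I_i|,|I_j|\}/\delta,\qquad i\ne j.\tag{21}$$

For the selected bends put

$$\hat w_i=w_{r_i}+w_{s_i}+w_{t_i},\qquad\hat d_i=d_{r_i}+d_{s_i}+d_{t_i},\qquad M_{ij}=\hat w_j\cdot\hat d_i-\hat w_i\cdot\hat d_j.$$

The skew-symmetric matrix $M$ has a $(2\Lambda,18\Lambda)$-representation. For $i<j$, the entry $M_{ij}$ is the sum of nine terms $w_y\cdot d_x-w_x\cdot d_y$, with $x$ in the $i$-th triple and $y$ in the $j$-th. Each term is nonnegative by (5).

Apply Lemma 5 successively $\lceil\log_2(18\Lambda/\delta)\rceil$ times. On the resulting index set, $|M_{ij}|\le\delta$. By (5), both $w_x\cdot d_y$ and $w_y\cdot d_x$ are then within $\delta$ of $\Delta(x,y)$ whenever $x$ and $y$ belong to different triples.

Let $i\ne j$ be in this set, with $|I_i|\le|I_j|$. By (6) and (21),

$$|\Delta(t_i,s_j)-\Delta(r_i,s_j)|\le2\Lambda\delta.$$

Hence $|Z_{ij}|\le4\Lambda\delta$ and $|Z_{ij}Z_{ji}|\le8\Lambda^2\delta=\eta^2/\Lambda^2$.

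The entrywise product $(Z_{ij}Z_{ji})$ has rank at most $\Lambda^2$, and its diagonal entries exceed $\eta^2$. A principal submatrix of order $\Lambda^2+1$ on our index set would be strictly diagonally dominant, hence nonsingular. So the set has at most $\Lambda^2$ elements. We conclude that

$$B\le10\Lambda^2\delta^{-1}\exp\!\big(C\sqrt{2\Lambda}\,\ln(2\Lambda)\,\lceil\log_2(18\Lambda/\delta)\rceil\big).$$

Since $\ln(18\Lambda/\delta)\le C\ln(2J/\eta)$, the assertion follows. □

### 2.5 Accuracy of the bounds

The preceding estimates combine into the main result.

**Theorem 2** *For normalized programs and $0<\eta,\varepsilon\le1$, the following estimates hold.*

(a) *For one constraint,*

$$\mathcal N_1(\eta)\le C\eta^{-1}\ln^3(2/\eta),\qquad\mathcal S_1(\varepsilon)\le C\varepsilon^{-1/2}\ln^{3/2}(2/\varepsilon).$$

(b) *For $J\ge2$ and $k=\min\{J+1,\ C\sqrt J\ln J\}$,*

$$\mathcal N_J(\eta)\le C_J\eta^{-k},\qquad\mathcal S_J(\varepsilon)\le C_J\varepsilon^{-k/(k+1)}.$$

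*In both cases, bisection with the bounds (7) needs no more than the stated number of solves.*

*Proof* The estimates of $\mathcal N_J$ follow from Lemmas 2, 3, 4 and 6.

Recall that $\mathcal B_J(\eta)$ is nonincreasing and vanishes for $\eta\ge2\Lambda$. In case (a), the $l$-th term of (10) is therefore at most

$$\min\{2^l,\ C2^{-l}\varepsilon^{-1}\ln^3(2/\varepsilon)\}.$$

In case (b) it is at most $\min\{2^l,\ C_J(2^l\varepsilon)^{-k}\}$. Split each sum where its two expressions cross, and add the two geometric series. □

#### 2.5.1 Comment

On the first interval of the partition, (9) gives

$$\varphi(0)+t(\varphi'(0^+)-\eta)\le\varphi(t)\le\varphi(0)+t(\varphi'(0^+)+\eta).$$

This is the corrected form of (2). The theorem continues it over all of $[0,1]$, with a uniform bound on the number of intervals.

Convexity was used only to obtain saddle points. Theorems 1 and 2 therefore also hold for nonconvex programs satisfying Definition 1. We make no claim for programs with a duality gap.

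### 2.6 Illustrative examples

**Example 2** (Exact bounds from two solves) The program of Example 1 with $F_0=x$ is normalized, with $w_t=(1,1/(2-t))$ and $d_t=(0,1/(2-t))$. For $T=\{0,1\}$,

$$\overline\varphi(t)=\max_{0\le u\le1}\min\Big\{\frac{1+tu}2,\ 1-(1-t)u\Big\}=\frac1{2-t}.$$

The lower bound (8) also equals $1/(2-t)$. Both are exact on $[0,1]$, although (2) fails at every $t>0$.

**Example 3** (Concavity on no interval) Let $\varphi(t)=\int_0^tm(s)\,ds$, where

$$m(t)=\frac1{10}\sum_{k\ge0}2^{-k}\cos2^kt.$$

For $\tau=t-s>0$, the error bound of the trapezoidal rule gives

$$|2\Delta(s,t)-m(s)-m(t)|\le\frac1{10}\sum_{k\ge0}\min\Big\{\frac{2^k\tau^2}6,\ 4\cdot2^{-k}\Big\}\le\tau.$$

This is exactly (5) for

$$w_t=\Big(1,\ \frac{m(t)+t+0.2}2\Big)\in\mathcal W,\qquad d_t=\Big(\frac{m(t)-t-0.2}2,\ 1\Big)\in\mathcal D.$$

By Lemma 1, $\varphi$ is the optimal value of a convex program with one constraint and a Slater point.

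By Hardy (1916), $m$ has a finite derivative nowhere. Hence there is no interval on which $\varphi$ is concave, or even a difference of concave functions. The tolerance $\eta$ therefore cannot be dropped from the upper inequality in (9). Nor can the factor $\ln^3(n+1)$ in Lemma 3 be replaced by a constant.

## 3 Limits of accuracy

We now show that the exponents in Theorem 2(a) are optimal, that they do not extend to two constraints, and that the exponent in Theorem 2(b) must grow like a power of $J$.

**Theorem 3** *For $0<\eta,\varepsilon\le1$, the estimates*

$$\mathcal N_J(\eta)\ge c_J\eta^{-k},\qquad\mathcal S_J(\varepsilon)\ge c_J\varepsilon^{-k/(k+1)}\tag{22}$$

*hold in each of the following cases:*

(a) *$J\ge1$ and $k=1$;*

(b) *$J\ge2$ and $k=1.002$;*

(c) *$J\ge2$ and $k=cJ^{1/3}/\ln J$.*

*They hold already for normalized programs satisfying the assumptions of Sect. 1.*

The proof occupies the rest of this section.

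### 3.1 Programs built from ladders

**Definition 3** A *ladder* of length $n$, dimension $q$ and margin $\gamma>0$ consists of numbers $y_i,z_i$ and vectors $u_i,v_i\in\mathbb R^q$, $i=1,\dots,n$, such that $g(i,j)=y_i+z_j+u_i\cdot v_j$ satisfies

$$g(i,i)=0,\qquad\operatorname{sign}(i-j)\,g(i,j)\ge\gamma\quad(i\ne j).$$

**Lemma 7** *Suppose that there are ladders of dimension at most $J-1$, with uniformly bounded entries and margins at least $c_Jn^{-1/k}$, for an increasing sequence of lengths $n$ with bounded ratios. Then (22) holds.*

*Proof* Add zero coordinates to make the dimension $J-1$, and let $K\ge1$ bound all entries. With $\mathbf 1=(1,\dots,1)$, put

$$w^i=\Big(1,\ \frac{K+y_i}{2K},\ \frac{K\mathbf 1+u_i}{2K}\Big),\qquad d^j=\frac{(z_j-K-K\mathbf 1\cdot v_j,\ 2K,\ 2Kv_j)}{2\Lambda K^2}.$$

Then $w^i\in\mathcal W$, $2d^j\in\mathcal D$ and $w^i\cdot d^j=g(i,j)/(2\Lambda K^2)$. So there is $\sigma$ with $c_Jn^{-1/k}\le\sigma\le1/2$ and

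$$\operatorname{sign}(i-j)\,w^i\cdot d^j\ge2\sigma\qquad(i\ne j).$$

Divide $[0,1]$ into equal intervals $I_1,\dots,I_n$, open on the right except for the last. For $A\subset\{1,\dots,n\}$ define $\varphi_A$ as follows. On $I_i$ with $i\in A$, it is $\sigma$ times the distance to the nearer endpoint of $I_i$. Elsewhere it is zero. For $t\in I_i$ put

$$w_t=w^i,\qquad d_t=d^i+\varphi_A'(t^+)e_0,$$

using the left derivative at $t=1$.

For $s,t$ in the same interval, (3) is the tangent inequality for a concave function. For $s,t$ in different intervals,

$$(t-s)w_t\cdot d_s\ge\sigma|t-s|\ge\varphi_A(t)-\varphi_A(s).$$

By Lemma 1, these are the data of a normalized program.

Let $A=\{1,\dots,n\}$ and $\eta<\sigma$. Then (9) fails for $s,t$ placed symmetrically about a peak and close to it. Every peak must be a point of the partition, so $\mathcal N_J(\eta)\ge n$.

A method making fewer than $n$ solves for $A=\emptyset$ misses some $I_i$. It receives the same answers for $A=\{i\}$. The two optimal values differ by $\sigma/(2n)$ at the midpoint of $I_i$. Hence $\mathcal S_J(\varepsilon)\ge n$ for $\varepsilon<\sigma/(2n)$.

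Since the available lengths have bounded ratios, (22) follows. □

The ladders $y_i=i/n$, $z_j=-j/n$ have dimension $0$ and margin $1/n$. This proves Theorem 3(a).

### 3.2 Two risk constraints

We need ladders of dimension $1$ whose margin decays more slowly than $1/n$. They come from a planar curve which gains area at every scale. The same mechanism underlies the irregular vertical curves in the Heisenberg group of Kozhevnikov (2015) and Antonelli and Young (2024).

Define $\beta\in(0.49,0.5)$ by $2^{1-2\beta}=1.002$, and put $a_k=2^{-\beta k}$. Let

$$u(t)=\sum_{l\ge0}a_l\sin2^lt,\qquad v(t)=\sum_{k\ge0}a_k\cos2^kt,$$

$$Y_{kl}(t)=\int_0^t\big(2^l\cos2^kr\,\cos2^lr-\delta_{kl}2^{k-1}\big)\,dr,$$

where $\delta_{kl}$ is the Kronecker symbol. Direct integration gives $|Y_{kl}|\le3/2$. Put

$$y(t)=250t-\sum_{k,l}a_ka_lY_{kl}(t),\qquad z(s)=-y(s)-u(s)v(s).$$

These functions are bounded on $[0,1]$. We have

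$$g(t,s):=y(t)+z(s)+u(t)v(s)=250(t-s)+\sum_{k,l}a_ka_lg_{kl},$$

where

$$\begin{aligned}g_{kl}&=(\sin2^lt-\sin2^ls)\cos2^ks-Y_{kl}(t)+Y_{kl}(s)\\&=\delta_{kl}2^{k-1}(t-s)-\int_s^t(\cos2^kr-\cos2^ks)\,d(\sin2^lr).\end{aligned}$$

Let $\tau=|t-s|>0$ and $h_k=\min\{1,2^k\tau\}$. Let $j$ be the largest integer with $2^j\tau\le1$.

If $k,l>j$, the first formula gives $|g_{kl}|\le5=5h_kh_l$. Otherwise the integral in the second formula has absolute value at most $2h_kh_l$. This is immediate for $l\le j$, and follows by integration by parts for $k\le j<l$. Furthermore,

$$\sum_ka_kh_k\le\Big(\frac1{1-2^{\beta-1}}+\frac1{1-2^{-\beta}}\Big)\tau^\beta\le7\tau^\beta.$$

Since $a_k^22^k=1.002^k$ and $1.002^{j+1}\ge\tau^{2\beta-1}$, we obtain

$$\begin{aligned}\operatorname{sign}(t-s)\,g(t,s)&\ge\tau\Big(250+\frac12\sum_{k=0}^j1.002^k\Big)-245\tau^{2\beta}\\&=250\tau\cdot1.002^{j+1}-245\tau^{2\beta}\ \ge\ 5\tau^{2\beta}.\end{aligned}$$

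Sampling at the points $i/n$ gives ladders of dimension $1$ and margin $5n^{-2\beta}$. As $1/(2\beta)>1.002$, Lemma 7 proves Theorem 3(b).

### 3.3 Many risk constraints

We start from a known fact: the order on $n$ points can be represented by unit vectors with margin of order $1/\ln n$; cf. Forster et al. (2003). We reduce the dimension and then iterate the construction without increasing it.

Identify $2^h$ indices with binary words of length $h$, in lexicographic order. Let $e_\alpha$ be orthonormal vectors indexed by the nonempty words of length at most $h$. The unit vectors

$$h^{-1/2}\sum_{l=1}^he_{i_1\dots i_l}\qquad\text{and}\qquad h^{-1/2}\sum_{l=1}^h(1-2j_l)\,e_{j_1\dots j_{l-1}(1-j_l)}$$

have inner product $\operatorname{sign}(i-j)/h$, because only the first position where $i$ and $j$ differ contributes.

By Johnson and Lindenstrauss (1984), any $m\ge2$ unit vectors can be mapped to dimension at most $C\delta^{-2}\ln m$ so that all inner products and squared norms change by at most $\delta\in(0,1)$. Use $\delta=1/(4h)$ and divide the images by $2$. This gives vectors $u_i,v_j$ of norm at most $1$, in dimension $q\le Ch^3$, with

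$$\Big|u_i\cdot v_j-\frac{\operatorname{sign}(i-j)}{4h}\Big|\le\frac1{16h}.$$

Together with $y_i=0$ and $z_j=-u_j\cdot v_j$, they form a ladder $g$ of margin $16\rho$, where $\rho=1/(128h)$.

Let $g'$ be any ladder of dimension $q$ and margin $\gamma'\le1$, with $|y'_\alpha|,|z'_\alpha|,\|u'_\alpha\|,\|v'_\alpha\|\le2$. On pairs $(i,\alpha)$, ordered lexicographically, define

$$u_{i\alpha}=u_i+\rho u'_\alpha,\qquad y_{i\alpha}=y_i-\rho u'_\alpha\cdot v_i+\rho^2y'_\alpha,$$

$$v_{i\alpha}=v_i+\rho v'_\alpha,\qquad z_{i\alpha}=z_i-\rho u_i\cdot v'_\alpha+\rho^2z'_\alpha.$$

These again have norms at most $2$. Expanding the inner product gives

$$y_{i\alpha}+z_{j\beta}+u_{i\alpha}\cdot v_{j\beta}=g(i,j)+\rho\big[u'_\alpha\cdot(v_j-v_i)+(u_i-u_j)\cdot v'_\beta\big]+\rho^2g'(\alpha,\beta).$$

For $i=j$ this equals $\rho^2g'(\alpha,\beta)$. For $i\ne j$ it differs from $g(i,j)$ by at most $8\rho+8\rho^2\le9\rho$. We have therefore obtained a ladder of the same dimension with margin $\rho^2\gamma'$.

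By induction, for every $m\ge1$ there is a ladder of dimension $q$ and length $n=2^{hm}$, with entries bounded by $2$ and margin

$$\rho^{2m}=n^{-1/k},\qquad k=\frac{h\ln2}{2\ln(128h)}.$$

For large $J$, take the largest $h$ with $Ch^3\le J-1$ and apply Lemma 7. The remaining values of $J$ are covered by part (a) after decreasing $c$. This proves Theorem 3(c). □

## 4 Conclusions

When the constraints depend on the distribution, the contaminated optimal value need not be concave on any interval. For convex programs with expectation type constraints, a compact decision set and Slater points, the chord and tangent bounds nevertheless have a best possible global extension.

With one risk constraint these bounds converge at the classical rate, up to a logarithmic factor. With two, no deterministic method based on solves achieves that rate.

The least exponent $k$ admissible in Theorem 2(b) lies between $cJ^{1/3}/\ln J$ and $C\sqrt J\ln J$. We have not determined its exact order. The gap parallels the one between the bounds of order $\ln^2n$ and $\ln^3n$ for the approximate rank of the triangular matrix; see Alon et al. (2013).
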